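\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\Kn}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Ddes}{D^{\mathrm{des}}_n}
\newcommand{\Dest}{D^{\mathrm{est}}_n}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Scheduled PICS: The exact cost of unknown change points in sequential optimal design, and a design that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
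Locally D-optimal designs for segmented regression often place trials exactly at the change points, which are unknown. We determine how many of $n$ trials the best sequential design loses as a result. The loss is $(\kappa+o(1))\sqrt n$ when the segments join with a common tangent, and $(\kappa+o(1))\sqrt{n\log n}$ when they meet at a corner. The same constant governs the D-efficiency of the design and the mean squared error of the best estimator. It is the value of a scheduling problem, which we solve in closed form for an exponential-linear growth curve and for broken lines. The lower bound holds for all sequential designs and estimators. It is attained by a version of the PICS (Plug into closed-form solution) algorithm that measures near the change points last and aims slightly away from them. For tangential joins, PICS itself has the optimal order but in general a larger constant. At a corner, any rule that simply plugs in a root-$n$ consistent estimate loses a fixed fraction of all trials.
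\end{abstract}

\section{Introduction}

The optimal design for a non-linear model depends on the parameter that the experiment is meant to estimate \citep{Chernoff}. A sequential design learns the parameter along the way. The usual guarantee is that it is asymptotically as good as the locally optimal design, that is, it wastes $o(n)$ of its $n$ trials. To choose between such designs one needs to know more: how many trials must be wasted, and which design wastes no more than that?

The question matters particularly when the model has a change point. Consider the growth curve for nanostructures of \cite{ZDH},
\begin{equation}\label{eq:growth}
\mu(x,\theta)=\begin{cases}\gamma(x),& x_{\min}\le x<\tau,\\ \gamma(\tau)+\gamma'(\tau)(x-\tau),&\tau\le x\le x_{\max},\end{cases}
\qquad \gamma(x)=\alpha_1e^{-\alpha_2/x},
\end{equation}
with $\theta=(\alpha_1,\alpha_2,\tau)$. Its D-optimal design gives equal weight to
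\begin{equation}\label{eq:growthdesign}
x_1=\frac{\alpha_2\tau}{\alpha_2+\tau},\qquad x_2=\tau,\qquad x_3=x_{\max},
\end{equation}
provided $x_1>x_{\min}$. A third of the trials belong at the unknown change point. In a smooth model, missing an interior support point by $u$ wastes a fraction of order $u^2$ of the trial. Missing $\tau$ wastes a fraction of order $|u|$. If the segments meet at a corner, a trial on the wrong side of the change point does not even inform about the intended segment.

\cite{CM} proved first-order efficiency of a sequential design that maximizes the estimated determinant at each step. Consistency of that procedure was studied further by \cite{Pronzato} and \cite{FGS21}. \cite{GKD} proposed PICS, which draws each trial from a closed-form optimal design evaluated at the current estimate, and \cite{FGS23} analyzed a related batch procedure. The model \eqref{eq:growth} is the model $M_3$ in the simulations of \cite{GKD}. Their normality theorem assumes three derivatives of the log-likelihood, and this assumption fails exactly at the support point $\tau$. Second-order comparisons of two-stage designs in smooth models were made by \cite{DBB}.

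For segmented regression, \cite{Hinkley} and \cite{Feder} developed the asymptotics of fixed designs, and \cite{DMP} derived locally optimal designs for splines with free knots. When the curve has a jump, \cite{HM} and \cite{LBM} showed that adaptive sampling improves the rate at which the jump is located. For continuous segmented curves we know of no earlier result on the number of trials that a sequential design must lose.

In this paper we determine that number, including its leading constant. We prove a lower bound for all sequential designs and estimators, and attain it with a procedure called \emph{scheduled PICS}. It uses the closed-form design as PICS does, but chooses the order in which the support points are visited and offsets the trials at the change points. We also find the exact loss of PICS for tangential joins, and show that plugging in fails already at first order at a corner.

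Section~\ref{sec:setup} introduces the model, two measures of loss and two examples. Section~\ref{sec:plug} recalls the plug-in approach and defines the optimal constant. Section~\ref{sec:main} gives the algorithm and the main results, and Section~\ref{sec:examples} evaluates the constants in the examples. Section~\ref{sec:discussion} concludes. The regularity conditions and proofs are in the Appendix.

\section{Background, notation, problem set up and examples}\label{sec:setup}

We observe $y_i=\mu(x_i,\theta)+\sigma\epsilon_i$ for $i=1,\dots,n$, where $x_i\in\Omega=[x_{\min},x_{\max}]$ and the $\epsilon_i$ are independent standard normal variables. The value of $\sigma$ is known. After dividing $\mu$ by $\sigma$, we take $\sigma=1$ outside Section~\ref{sec:examples}. A \emph{sequential design} chooses $x_i$ as a function of $n$, the earlier responses and an independent randomization.

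The parameter is $\theta=(\beta,\tau_1,\dots,\tau_K)\in\Theta\subset\mathbb R^p$, and
\begin{equation}\label{eq:model}
\mu(x,\theta)=g_0(x,\theta)+\sum_{k=1}^K g_k(x,\theta)\,(x-\tau_k)_+^m,\qquad m\in\{1,2\},
\end{equation}
with smooth functions $g_k$. Here $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. We call the change points $\tau_k$ \emph{knots}. The segments meet at a corner if $m=1$ and with a common tangent if $m=2$.

Let $f(x,\theta)=\nabla_\theta\mu(x,\theta)$. The Fisher information of the first $t$ trials is
\[
M_t(\theta)=\sum_{i\le t}f(x_i,\theta)f(x_i,\theta)^\T.
\]
If $m=1$, then $f$ jumps at each knot. In defining the optimal design we then regard the one-sided limits $\tau_k-$ and $\tau_k+$ as different points. A trial exactly at $\tau_k$ counts as $\tau_k-$.

We suppose that the locally D-optimal design has $p$ support points $x_1(\theta),\dots,x_p(\theta)$, which then have equal weights. Let $F=F(\theta)$ have rows $f(x_j(\theta),\theta)^\T$, and put
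\[
M^*(\theta)=\frac1pF^\T F,\qquad q(x,\theta)=(F^\T)^{-1}f(x,\theta),\qquad \Delta(x,\theta)=1-|q(x,\theta)|^2 .
\]
At the $j$th support point, $q$ is the $j$th unit vector. By the equivalence theorem of \cite{KW}, D-optimality of the design is the statement that $\Delta\ge0$. One can think of $\Delta(x,\theta)$ as the fraction of a trial wasted by running it at $x$. Following \cite{HL}, we measure losses in numbers of trials.

\begin{definition}
Let $\eff_n=\{\det(M_n(\theta)/n)/\det M^*(\theta)\}^{1/p}$. For an estimator $\hat\theta$, let $R_n(\theta)=E_\theta(\hat\theta-\theta)^\T M^*(\theta)(\hat\theta-\theta)$. The \emph{design deficiency} and the \emph{estimation deficiency} are
\[
\Ddes(\theta)=n\,(1-E_\theta\,\eff_n),\qquad \Dest(\theta)=n\left(\frac{nR_n(\theta)}{p}-1\right).
\]
\end{definition}

Under the locally optimal design the information bound for $R_n$ is $p/n$. Thus either deficiency is about $d\ll n$ when the procedure performs like $n-d$ trials of that design.

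\begin{example}[Exponential-linear growth]\label{ex:growth}
The model \eqref{eq:growth} has the form \eqref{eq:model} with $m=2$, $K=1$, $p=3$ and $g_1(\tau,\theta)=-\gamma''(\tau)/2$. We assume $\alpha_1,\alpha_2>0$, $x_1>x_{\min}$ and $\gamma''(\tau)\ne0$.
\end{example}

\begin{example}[Broken line]\label{ex:line}
Let $\mu(x,\theta)=\beta_1+\beta_2x+\sum_{k=1}^K\beta_{k+2}(x-\tau_k)_+$ with $\beta_{k+2}\neq0$. Here $m=1$ and $p=2K+2$. The optimal design is supported at the two ends of each segment: $x_{\min},\tau_1-,\tau_1+,\dots,\tau_K-,\tau_K+,x_{\max}$.
\end{example}

\section{The plug-in approach and its cost}\label{sec:plug}

PICS begins with a static stage of $n_1$ trials. At every later step it draws $j$ uniformly from $\{1,\dots,p\}$ and runs a trial at $x_j(\hat\theta)$, where $\hat\theta$ is the current maximum likelihood estimate. It therefore aims directly at the estimated support points, and visits them at equal rates. Both choices can be improved.

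Consider first where to aim. Let $\Kn$ be the set of $j$ for which $x_j(\theta)$ is a knot, say $\tau_{k(j)}$. If $m=1$ and $j\in\Kn$, let $\varsigma_j=\pm1$ be the side of the knot on which this support point lies. Put $\varsigma_j=0$ in all other cases. For $j\in\Kn$,
\begin{equation}\label{eq:slopes}
\Delta(\tau_{k(j)}+u,\theta)=\psi_j(u)+O(u^2),\qquad
\psi_j(u)=\begin{cases}a_j^+u_++a_j^-u_-,&m=2,\\ a_j\varsigma_ju,&m=1,\end{cases}
\end{equation}
where for $m=1$ the expansion holds on the side $\varsigma_ju>0$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, define
\begin{equation}\label{eq:rho}
\begin{aligned}
\lambda_j&=\Phi^{-1}\Big(\frac{a_j^-}{a_j^++a_j^-}\Big),&\qquad\rho_j&=(a_j^++a_j^-)\varphi(\lambda_j)&&\text{if }m=2,\\
\lambda_j&=\varsigma_j\big(1+\sqrt{\log n}\big),&\rho_j&=a_j&&\text{if }m=1.
\end{aligned}
\end{equation}
Suppose the knot is estimated with a normal error of standard deviation $s$, and we aim $\lambda$ standard deviations to the right of the estimate. If $m=2$, the expected waste is about $sE\psi_j(Z+\lambda)$ with $Z\sim N(0,1)$. Differentiation shows that its minimum is $\rho_js$, attained at $\lambda_j$. This is the critical fractile rule of inventory theory \citep{AHM}. If $m=1$, the choice $\lambda_j$ wastes about $\rho_js\sqrt{\log n}$ and lands on the wrong side with probability just below $n^{-1/2}$.

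Consider next the order of the trials. Let $c_k=(c_{k1},\dots,c_{kp})$ be the row of $F^{-1}$ that belongs to $\tau_k$. After $N_j$ trials at each support point $x_j(\theta)$, the asymptotic standard error of the estimated knot is
\[
s_k(N)=\Big(\sum_{j=1}^p c_{kj}^2/N_j\Big)^{1/2},
\]
with $0/0=0$. A trial at a knot becomes cheaper as this error decreases.

\begin{definition}
A \emph{schedule} is a continuous path $N:[0,1]\to\mathbb R^p$ with non-decreasing coordinates that runs from $0$ to $(1/p,\dots,1/p)$. Its cost and the optimal cost are
\begin{equation}\label{eq:kappa}
J(N;\theta)=\sum_{j\in\Kn}\rho_j\int_0^1 s_{k(j)}(N(t))\,dN_j(t),\qquad \kappa(\theta)=\inf_N J(N;\theta).
\end{equation}
\end{definition}

Under the conditions of Section~\ref{sec:conditions}, $\kappa$ is positive, finite and continuous. For $m=2$, the straight schedule with no offset would instead cost
\begin{equation}\label{eq:kappapics}
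\kappa_{\mathrm{PICS}}(\theta)=\frac{2\varphi(0)}{\sqrt p}\sum_{j\in\Kn}(a_j^++a_j^-)\,|c_{k(j)}| .
\end{equation}

\section{The scheduled PICS design: algorithm and theoretical guarantees}\label{sec:main}

Write $\ell=\log n$. The static stage uses a finite set $X_0\subset\Omega$ such that, for some $c>0$,
\begin{equation}\label{eq:pilot}
\sum_{x\in X_0}\{\mu(x,\theta)-\mu(x,\theta')\}^2\ge c\,|\theta-\theta'|^2\qquad(\theta,\theta'\in\Theta).
\end{equation}
Such a set exists under our conditions.

Every later trial carries a label $j$, the index of the support point it aims at. If $\varsigma_j=0$, let $\mu_j=\mu$. Otherwise obtain $\mu_j$ from \eqref{eq:model} by replacing $(x-\tau_{k(j)})_+$ with $x-\tau_{k(j)}$ if $\varsigma_j=1$, and with $0$ if $\varsigma_j=-1$. Let $\bar r_j(\theta')$ be the average of $y_i-\mu_j(x_i,\theta')$ over the trials labelled $j$ so far. To \emph{match within a ball} means to set $\hat\theta$ equal to a minimizer of $\sum_j\bar r_j(\theta')^2$ over the part of the ball in $\Theta$.

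Figure~\ref{fig:alg} gives the algorithm for large $n$. Points outside $\Omega$ are moved to the nearest endpoint. The estimate is updated only $O(\log^3n)$ times.

\begin{figure}[!ht]
\caption{The scheduled PICS algorithm}\label{fig:alg}
\centering
\fbox{\begin{minipage}{14.5cm}
\begin{enumerate}
\item Stage 1 (Static stage):
\begin{enumerate}
\item Run $\lceil n^{1/3}\rceil$ trials at each point of $X_0$. Let $\hat\theta=\theta^{(0)}$ be the maximum likelihood estimate.
\item Split the remaining $n'$ trials into quotas $Q_1,\dots,Q_p$ that differ by at most one. Choose a schedule with $J(N;\theta^{(0)})\le\kappa(\theta^{(0)})+1/\ell$.
\end{enumerate}
\item Stage 2 (Warm-up stage): for $b=\lceil n^{1/3}\rceil,\,2\lceil n^{1/3}\rceil,\,4\lceil n^{1/3}\rceil,\dots$
\begin{enumerate}
\item For each $j$, run trials at $x_j(\hat\theta)+\varsigma_j\ell/\sqrt b$ until $b$ trials have label $j$.
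\item Match within distance $1/\ell$ of $\theta^{(0)}$.
\item If $b\ge n/\ell^3$, keep this $b$, put $\theta^{(1)}=\hat\theta$ and go to Stage 3.
\end{enumerate}
\item Stage 3 (Scheduled stage): let $t$ run from $0$ to $1$. Whenever some $n'N_j(t)$ first reaches a positive multiple of $b$:
\begin{enumerate}
\item Run $b$ trials with label $j$, or fewer if the quota $Q_j$ is reached. Run them at $x_j(\hat\theta)$ if $j\notin\Kn$, and at
\[
\hat\tau_{k(j)}+\lambda_j\,s_{k(j)}(\text{label counts before the batch})
\]
if $j\in\Kn$. Here $\lambda_j$ and $s_{k(j)}$ are evaluated at $\theta^{(0)}$.
\item Match within distance $\ell^3/\sqrt n$ of $\theta^{(1)}$.
\end{enumerate}
Report the last value of $\hat\theta$.
\end{enumerate}
\end{minipage}}
\end{figure}

\subsection{Theoretical guarantees}

Put
\[
r_n=\sqrt n\quad\text{if }m=2,\qquad r_n=\sqrt{n\log n}\quad\text{if }m=1.
\]
A \emph{smooth prior} is a continuously differentiable density $\pi$, compactly supported in the interior of $\Theta$, with $\int|\nabla\pi|^2/\pi<\infty$. The symbol $D_n$ stands for either of the two deficiencies.

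\begin{theorem}[Lower bound]\label{thm:lower}
Under conditions (C.1)--(C.3), every sequence of sequential designs and estimators and every smooth prior $\pi$ satisfy
\[
\liminf_{n\to\infty}\frac1{r_n}\int D_n(\theta)\,\pi(\theta)\,d\theta\ \ge\ \int\kappa(\theta)\,\pi(\theta)\,d\theta .
\]
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. One procedure attains this bound for both deficiencies and all priors.

\begin{theorem}[Optimality of scheduled PICS]\label{thm:upper}
Under conditions (C.1)--(C.3), scheduled PICS satisfies
\[
D_n(\theta)\le\{\kappa(\theta)+o(1)\}\,r_n
\]
uniformly on compact subsets of the interior of $\Theta$. Consequently, for every closed ball $U$ of positive radius in the interior of $\Theta$,
\begin{equation}\label{eq:minimax}
\lim_{n\to\infty}\frac1{r_n}\,\inf\,\sup_{\theta\in U}D_n(\theta)=\max_{\theta\in U}\kappa(\theta),
\end{equation}
where the infimum is over all sequential designs and estimators.
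\end{theorem}

The proof is in Section~\ref{sec:proofupper}. The last theorem, proved in Section~\ref{sec:proofpics}, describes what happens without the offset and the schedule.

\begin{theorem}[The cost of plugging in]\label{thm:pics}
Assume conditions (C.1)--(C.3).
\begin{enumerate}[label=(\alph*)]
\item Let $m=2$. Let the static stage of PICS consist of equal replications of $X_0$, with $n_1/\log n\to\infty$ and $n_1=o(\sqrt n)$. Then $\Ddes(\theta)=\{\kappa_{\mathrm{PICS}}(\theta)+o(1)\}\sqrt n$ at every interior point $\theta$.
\item Let $m=1$ and let $\pi$ be a smooth prior. Suppose that for $n/2\le t<n$, trial $t+1$ is run at $x_j(\hat\theta_t)$ with $j$ drawn uniformly, where $\hat\theta_t$ is any estimator with $\int E_\theta|\hat\theta_t-\theta|^2\pi\,d\theta\le C/n$. Then, whatever the final estimator,
\[
\liminf_{n\to\infty}\frac1n\int D_n(\theta)\,\pi(\theta)\,d\theta>0 .
\]
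\end{enumerate}
\end{theorem}

\begin{remark}
Consider a plug-in rule that does not depend on $n$, in a model with a corner. If its estimator were asymptotically efficient, in the sense that $n\int R_n\pi\to p$, then it would satisfy the hypothesis of part (b) and contradict the conclusion. So no estimator is efficient under the plug-in design that it generates. Theorem~\ref{thm:upper} restores efficiency with offsets that tend to zero.
\end{remark}

\begin{remark}
Consistency is not assumed in Theorem~\ref{thm:upper} or in Theorem~\ref{thm:pics}(a). The proof of the latter also gives $\sqrt n(\hat\theta_n-\theta)\to N(0,(M^*)^{-1})$ for PICS in the model \eqref{eq:growth}.
\end{remark}

\begin{remark}
The lower bound starts from the integration by parts behind the van Trees inequality \citep{GL}. That inequality alone involves only the expected information. We keep its remainder, which forces the realized information to be nearly optimal and, at a corner, keeps the trials away from the knots. For $m=2$ we then use a Bernstein--von Mises argument; see \cite{DNJ} for such theorems under adaptive sampling. For $m=1$ we use a change of measure over distances of order $\sqrt{\log n/n}$. The versions needed are proved in the Appendix.
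\end{remark}

\section{The constants in the two examples}\label{sec:examples}

Support points outside $\Kn$ add nothing to the cost \eqref{eq:kappa} and can only reduce the $s_k$, so it is optimal to visit them first. For a single knot, $J=\int s_1\,dB$ with $B=\sum_{j\in\Kn}\rho_jN_j$. A schedule that minimizes $s_1$ at every level of $B$ is therefore optimal. At each level this is the allocation problem of \cite{Neyman}, with costs and upper limits. In this section we restore $\sigma$, which multiplies $\kappa$ and $\kappa_{\mathrm{PICS}}$.

\subsection{Example 1: Exponential-linear growth}

Put $L=x_{\max}-\tau$ and $\omega=\alpha_2L/\tau^2$. For the design \eqref{eq:growthdesign},
\[
q(x,\theta)=\begin{cases}\big(we^{1-w},\,(1-w)e^{-w},\,0\big),& x\le\tau,\quad w=\alpha_2(1/x-1/\tau),\\ (0,\,1-v,\,v),&x\ge\tau,\quad v=(x-\tau)/L.\end{cases}
\]
On the left, the derivative of $|q|^2$ in $w$ is $-2e^{-2w}(1-w)\{2-(1+e^2)w\}$. Hence $|q|^2\le1$ there, with equality only at $w=0$ and $w=1$. On the right, $|q|^2\le1$ with equality only at $v=0$ and $v=1$. The conditions therefore hold, with $\Kn=\{2\}$, $a_2^-=4\omega/L$ and $a_2^+=2/L$.

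The derivative $\partial f/\partial x$ jumps at $\tau$ by $\gamma''(\tau)$ in its last coordinate only. So $\partial q/\partial x$ jumps by $\gamma''(\tau)c_1$, which gives
\[
c_1=\frac{(e\omega,\,-1-2\omega,\,1)}{\gamma''(\tau)L}.
\]
Let $A=1+2\omega$, $B=(1+e^2\omega^2)^{1/2}$ and $\lambda=\Phi^{-1}(2\omega/A)$. Visiting the knot last and integrating,
\begin{align*}
\kappa&=\frac{2\sigma A\,\varphi(\lambda)}{\sqrt3\,|\gamma''(\tau)|L^2}\left\{\sqrt{A^2+B^2}+\frac{A^2}{B}\arsinh\frac BA\right\},\\
\kappa_{\mathrm{PICS}}&=\frac{2\sigma A\,\varphi(0)}{\sqrt3\,|\gamma''(\tau)|L^2}\cdot2\sqrt{A^2+B^2}.
\end{align*}
The ratio $\kappa_{\mathrm{PICS}}/\kappa$ always exceeds one, and it is unbounded as $\omega\to\infty$.

The simulations of \cite{GKD} use $\alpha_1=32.11$, $\alpha_2=105.65$, $\tau=86.67$, $x_{\max}=210$ and $\sigma^2=0.086$. These values give $\omega\approx1.73$, $\lambda\approx0.76$, $\kappa\approx0.26$ and $\kappa_{\mathrm{PICS}}\approx0.43$. Asymptotically PICS loses about $1.68$ times the minimum. A factor $1.33$ comes from the aim and a factor $1.26$ from the order of the trials.

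\subsection{Example 2: Broken line}

The coordinates of $f$ span the functions that are linear on each segment. On a segment, the non-zero coordinates of $q$ are therefore $1-v$ and $v$, where $v$ is the relative position in the segment. The conditions hold, and $a_j$ is $2$ divided by the length of the segment containing $x_j(\theta)$. The jump of $f$ at $\tau_k$ gives
\[
s_k(N)=\frac{\sigma}{|\beta_{k+2}|}\Big(\frac1{N_{k-}}+\frac1{N_{k+}}\Big)^{1/2},
\]
where $N_{k\pm}$ are the counts at $\tau_k\pm$. The scheduling problem thus separates over the knots.

Let $L_k\le L_k'$ be the lengths of the two segments adjacent to $\tau_k$, and let $z_k=(L_k/L_k')^{1/2}$. The optimal schedule runs $z_k$ trials on the side of the shorter segment for each trial on the other side, until the latter quota is full. It then completes the remaining quota. Integration gives
\[
\kappa=\frac{2\sigma}{\sqrt p}\sum_{k=1}^K\frac{(1+2z_k)\sqrt{z_k(1+z_k)}+\sqrt2+\arsinh1-\arsinh\sqrt{z_k}}{|\beta_{k+2}|\,L_k}.
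\]
For one knot at the middle of an interval of length $2L$, the minimal loss is asymptotically $4\sqrt2\,\sigma\sqrt{n\log n}/(|\beta_3|L)$ trials.

\section{Concluding remarks and discussion}\label{sec:discussion}

A locally optimal design specifies where the trials should be and in what proportions. When it has support at a change point, two further decisions determine the leading term of the loss: the order of the trials and their offset from the estimated change point. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that once these two are optimized, no other change of design or estimator improves that term.

The results assume normal errors of known variance, one input variable, a known total $n$, and an optimal design with $p$ support points. They are asymptotic, and the batch sizes in Figure~\ref{fig:alg} were chosen to simplify the proofs. Tuning them for small experiments, and extending the theory to binary responses and to change boundaries in several inputs, remain open.

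\section{Appendix}

\subsection{Regularity conditions}\label{sec:conditions}

The following hold at every $\theta\in\Theta$.
\begin{enumerate}[label=(C.\arabic*)]
\item $\Theta$ is compact and convex with non-empty interior, and $x_{\min}<\tau_1<\dots<\tau_K<x_{\max}$. The functions $g_0,\dots,g_K$ are three times continuously differentiable near $\Omega\times\Theta$, and $g_k(\tau_k,\theta)\ne0$ for $k\geq1$. Different parameters give different curves.
\item The maps $x_j(\theta)$ are twice continuously differentiable, $F$ is non-singular, and $\Delta\ge0$. The set $\Kn$ is non-empty, and $\Kn$, $k(j)$ and $\varsigma_j$ do not depend on $\theta$. The gradient $\nabla_\beta\mu$ is non-zero at the knots and at the support points.
\item $\Delta(x,\theta)=0$ only if $x$ is a support point, or $f(x,\theta)=f(x_j(\theta),\theta)$ for some $j\notin\Kn$. The slopes $a_j^\pm$ or $a_j$ in \eqref{eq:slopes} are positive.
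\end{enumerate}
The second alternative in (C.3) allows the curve to have a plateau.

To obtain \eqref{eq:pilot}, fix $\theta$ and choose $p$ points close to its support points but off the knots. Their Jacobian is non-singular, which gives the inequality for pairs near $(\theta,\theta)$. Any pair $\theta\ne\theta'$ is separated by one point, as are all nearby pairs. Compactness of $\Theta\times\Theta$ yields $X_0$.

\subsection{Preliminaries}

The letters $c,C$ denote positive constants, and $\tO$ hides powers of $\ell$. We write $e_k$ for the unit vector of the coordinate $\tau_k$, $h_k=e_k^\T h$, $\one=(1,\dots,1)$ and $\delta_n=1/(\ell\sqrt n)$.

Let $G=(p/n)\sum_{i\le n}q(x_i,\theta)q(x_i,\theta)^\T$. Then $\eff_n=(\det G)^{1/p}$ and $\tr G/p=1-n^{-1}\sum_i\Delta(x_i,\theta)\le1$. We have
\begin{equation}\label{eq:det}
\sum_i\Delta(x_i,\theta)\le n(1-\eff_n)\le\sum_i\Delta(x_i,\theta)+Cn\|G-I\|^2,\qquad \|G-I\|^2\le C(1-\eff_n).
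\end{equation}
The middle inequality is Taylor's formula at $I$. The other two hold because the arithmetic mean of the eigenvalues of $G$ exceeds their geometric mean by at least $(\sqrt{\lambda_{\max}}-\sqrt{\lambda_{\min}})^2/p$.

For small $\eta>0$, let $J_\eta$ be the cost \eqref{eq:kappa} with $s_k(N(t)+\eta\one)$ in place of $s_k(N(t))$. Every continuous non-decreasing path $N$ from $0$ to a point within $\eta$ of $\one/p$ satisfies
\begin{equation}\label{eq:path}
J_\eta(N;\theta)\ge\kappa(\theta)-C\sqrt\eta .
\end{equation}
Indeed, go straight from $0$ to $\eta\one$, follow $N+\eta\one$, and then go straight to $(1/p+2\eta)\one$. The two added pieces cost $O(\sqrt\eta)$. Dividing this path by $1+2p\eta$ gives a schedule and lowers the cost. Since also $J_\eta\le J$, the continuous functions $\inf_NJ_\eta$, with the infimum over schedules, converge uniformly to $\kappa$. Hence $\kappa$ is continuous.

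Let $S_t(\theta)=\sum_{i\le t}f(x_i,\theta)\{y_i-\mu(x_i,\theta)\}$. Let $\Lambda_t(h)$ be the log-likelihood ratio of $\theta+h$ to $\theta$ after $t$ trials.

\begin{lemma}\label{lem:lik}
For every sequential design there is an event $\mathcal E_n(\theta)$, of $P_\theta$-probability $1-O(n^{-10})$, on which the following hold uniformly in $t\le n$ and $\theta$, for each fixed $A$.
\begin{enumerate}[label=(\alph*)]
\item $|S_t|\le C\sqrt{t\ell}$, and the maximum likelihood estimate satisfies $\sum_{i\le t}\{\mu(x_i,\hat\theta_t)-\mu(x_i,\theta)\}^2\le C\ell$.
\item $\Lambda_t(h)=h^\T S_t-\frac12h^\T M_th+o(1)$ in each of two cases. The first is $m=2$ and $|h|\le\ell^2/\sqrt n$. The second is that $m=1$, $|h|\le A\sqrt{\ell/n}$, and for each $k$ at most $n/\ell^3$ indices $i\le t$ have $|x_i-\tau_k|<|h_k|$.
\item $\Lambda_t(h')-\Lambda_t(h)=o(1)$ if $|h|\le A\sqrt{\ell/n}$ and $|h'-h|\le\delta_n$.
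\end{enumerate}
\end{lemma}

\begin{proof}
Consider the functions $z(x)=\mu(x,\theta')-\mu(x,\theta'')-v^\T f(x,\theta)$ with $\theta',\theta''\in\Theta$ and $|v|\le1$. They are bounded and Lipschitz in $(\theta',\theta'',v)$. Put $V_t=\sum_{i\le t}z(x_i)^2$. For fixed $z$ and $a$, the process $\exp\{a\sum_{i\le t}z(x_i)\epsilon_i-a^2V_t/2\}$ is a martingale. Apply its maximal inequality for all $(\theta',\theta'',v)$ in an $n^{-4}$-net and all $a$ such that $|a|$ is a power of two in $[n^{-1},n^2]$. Use $\max_i|\epsilon_i|\le C\sqrt\ell$ to pass from the net to all $z$, and optimize over $a$. With probability $1-O(n^{-10})$, for all $z$ and $t$,
\[
\Big|\sum_{i\le t}z(x_i)\epsilon_i\Big|\le C\{\ell(V_t+n^{-2})\}^{1/2}.
\]
This is the event $\mathcal E_n(\theta)$. It gives (a), because $V_t\le2\sum_i z(x_i)\epsilon_i$ for $z=\mu(\cdot,\hat\theta_t)-\mu(\cdot,\theta)$.

For (b), take $z=\mu(\cdot,\theta+h)-\mu(\cdot,\theta)-h^\T f$. The error of the expansion is at most
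\[
C(\sqrt\ell+\sqrt n|h|)(V_t+n^{-2})^{1/2}+V_t .
\]
We have $|z(x)|\le C|h|^2$, except when $m=1$ and $|x-\tau_k|<|h_k|$ for some $k$, in which case $|z(x)|\le C|h|$. So $V_t=\tO(1/n)$ in the first case and $V_t=O(\ell^{-2})$ in the second. For (c), the same error bound applies to $z=\mu(\cdot,\theta+h')-\mu(\cdot,\theta+h)$, for which $V_t=O(\ell^{-2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Let $\PP$ and $\EE$ refer to the joint law of $\theta\sim\pi$ and the data, and put $B_n=\int D_n\pi$. Let $\Theta_0$ be any compact subset of $\{\pi>0\}$, and let $\Theta_1\subset\{\pi>0\}$ be a compact neighborhood of it.

We shall shift the parameter inside events $\mathcal A(\theta)$ that depend on the parameter and the data. For a non-random $h$ with $|h|\le\delta_n$, Lemma~\ref{lem:lik}(c) gives $\Lambda_n(h)=o(1)$ on $\mathcal E_n(\theta)$. Hence
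\begin{equation}\label{eq:shift}
\PP\{\theta\in\Theta_0,\ \mathcal A(\theta+h)\}\le C\,\PP\{\theta\in\Theta_1,\ \mathcal A(\theta)\}+O(n^{-10}).
\end{equation}
If only $|h|=O(n^{-1/2})$, the Kullback--Leibler divergences between $P_\theta$ and $P_{\theta+h}$ are bounded. The left side of \eqref{eq:shift} then still tends to zero whenever the right side does. We refer to this as contiguity.

Let $W(\theta)$ consist of the columns of $M_n(\theta)/n-M^*(\theta)$ that belong to $\beta$, and let
\[
\nu(\theta,\delta)=\max_k\#\{i\le n:|x_i-\tau_k|<\delta\}.
\]

\begin{lemma}\label{lem:reduce}
For either deficiency, the following hold along any subsequence.
\begin{enumerate}[label=(\alph*)]
\item $\EE\sum_i\Delta(x_i,\theta)\le B_n+C$.
\item If $B_n=o(n)$, then $W(\theta)\to0$ in probability. If also $m=1$, then $\nu(\theta,A/\sqrt n)/n\to0$ in probability for every $A$.
\item If $m=1$ and $B_n=O(r_n)$, then $\PP\{\theta\in\Theta_0,\ \nu(\theta,\delta_n)\ge n/\ell^5\}\le n^{-1/2+o(1)}$.
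\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (a), the claim about $W$ in (b), and the bound
\begin{equation}\label{eq:Wtail}
\PP\{\theta\in\Theta_0,\ \|W(\theta)\|\ge\ell^{-6}\}\le n^{-1/2+o(1)}\qquad\text{if }B_n=O(r_n).
\end{equation}
For the design deficiency, all three follow from \eqref{eq:det} and Markov's inequality.

For the estimation deficiency we may assume $B_n<\infty$. Put
\[
T(\theta)=\sqrt n(\hat\theta-\theta)-M^*(\theta)^{-1}S_n(\theta)/\sqrt n .
\]
The likelihood is Lipschitz in $\theta$, so integration by parts gives $\EE(\hat\theta-\theta)^\T(S_n+\nabla\log\pi)=p$. Also $E_\theta S_n=0$ and $E_\theta S_n^\T(M^*)^{-1}S_n=pn-pE_\theta\sum_i\Delta(x_i,\theta)$. Expanding $\EE T^\T M^*T$ with these identities yields
\begin{align}
B_n&=\EE\sum_i\Delta(x_i,\theta)+\frac np\,\EE T^\T M^*T-\frac{2\sqrt n}{p}\,\EE T^\T\nabla\log\pi\notag\\
&\ge\EE\sum_i\Delta(x_i,\theta)+cn\,\EE|T|^2-C.\label{eq:vt}
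\end{align}
This proves (a).

Let $h$ have length $\delta\le n^{-1/2}$ and point along a coordinate of $\beta$. The model is smooth in this direction, so
\[
S_n(\theta+h)-S_n(\theta)=-M_n(\theta)h+O(n\delta^2)+\sum_i\{f(x_i,\theta+h)-f(x_i,\theta)\}\epsilon_i .
\]
The last sum has $L^2$ norm $O(\sqrt n\delta)$. Since $M^*$ is Lipschitz,
\[
T(\theta+h)-T(\theta)=\sqrt n\,(M^*)^{-1}(M_n/n-M^*)h+O_{L^2}(\delta).
\]
Summing over the finitely many such directions,
\[
\|W(\theta)\|\le\frac{C}{\delta\sqrt n}\sum_h\big\{|T(\theta)|+|T(\theta+h)|\big\}+O_{L^2}(n^{-1/2}).
\]
If $B_n=o(n)$, then $\EE|T|^2\to0$ by \eqref{eq:vt}. Taking $\delta=n^{-1/2}$ and using contiguity gives $W\to0$. If $B_n=O(r_n)$, then $\EE|T|^2=\tO(n^{-1/2})$. Taking $\delta=\delta_n$ and using \eqref{eq:shift} and Markov's inequality gives \eqref{eq:Wtail}.

Now let $m=1$ and move the parameter from $\theta-\delta e_k$ to $\theta+\delta e_k$. Each trial in $(\tau_k-\delta,\tau_k+\delta]$ changes side. Its contribution to the $\beta$-columns of $M_n$ changes by $g_k(\tau_k,\theta)\,e_k\nabla_\beta\mu(\tau_k,\theta)^\T+O(\delta)$, and the leading matrix is non-zero. Every other contribution changes by $O(\delta)$. Therefore
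\[
\nu(\theta,\delta)/n\le C\max_k\big\{\|W(\theta+\delta e_k)\|+\|W(\theta-\delta e_k)\|\big\}+C\delta .
\]
With $\delta=A/\sqrt n$, contiguity completes (b). With $\delta=\delta_n$, part (c) follows from \eqref{eq:shift} and from \eqref{eq:Wtail} applied to $\Theta_1$.
\end{proof}

To prove the theorem we may pass to a subsequence along which $B_n=O(r_n)$. Fix a small $\eta>0$. Below, ``with high probability'' means that the probability that $\theta\in\Theta_0$ and the statement fails tends to zero.

\subsubsection*{The realized schedule}

Put
\[
H_t=M_t(\theta)+\eta nI,\qquad \hat s_{k,t}=(e_k^\T H_t^{-1}e_k)^{1/2}\le(\eta n)^{-1/2}.
\]
Give trial $i$ the label $j_i$ of the unit vector nearest to $q(x_i,\theta)$. Let $N(t)$ be the vector of label counts after $t$ trials. By (C.3) and compactness, if $\Delta(x_i,\theta)$ is small, then $q(x_i,\theta)$ is close to that unit vector. If moreover $j_i\in\Kn$, then $x_i$ is close to $\tau_{k(j_i)}$, and it lies on the side $\varsigma_{j_i}$ when $m=1$.

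By Lemma~\ref{lem:reduce}(a), $M_t=F^\T\diag(N(t))F+o_{\PP}(n)$ uniformly in $t$. Every row of $F$ has a non-zero $\beta$-part, so $W\to0$ implies $N(n)/n\to\one/p$ in probability.

Take the time grid consisting of $n$ and the multiples of $\lceil\eta n\rceil$ below $n$. Let $t(i)$ be the first grid point not less than $i$. With high probability, $H_{t(i)}\preceq F^\T\diag(N(i-1)+C\eta n\one)F$ for all $i$, and hence
\[
\hat s_{k,t(i)}\ge n^{-1/2}s_k\big(N(i-1)/n+C\eta\one\big).
\]
Apply \eqref{eq:path} to the polygon through the points $N(i)/n$. With high probability,
\begin{equation}\label{eq:realized}
\sum_{i:\,j_i\in\Kn}\rho_{j_i}\,\hat s_{k(j_i),t(i)}\ge\sqrt n\,\{\kappa(\theta)-C_0\sqrt\eta\},
\end{equation}
where $C_0$ does not depend on $\eta$. From now on other constants may depend on $\eta$.

For the analysis only, introduce an extra observation $\zeta\sim N(\theta,(\eta n)^{-1}I)$, independent of the data given $\theta$. Put $Z_t=S_t+\eta n(\zeta-\theta)$. In the cases of Lemma~\ref{lem:lik}(b), the log-likelihood ratio including $\zeta$ is
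\begin{equation}\label{eq:lan}
h^\T Z_t-\tfrac12h^\T H_th+o(1).
\end{equation}
Let $\mathcal B$ be the ball with center $\zeta$ and radius $C\sqrt{\ell/n}$, where $C$ is so large that $\PP(\theta\notin\mathcal B)\le n^{-3}$.

\subsubsection*{The case $m=2$}

Let $\Pi_t$ be the posterior given $\zeta$, the randomization and the first $t$ responses. By Markov's inequality, with high probability $\Pi_t(\mathcal B)\ge1-1/n$ for all $t\le n$. On $\mathcal E_n(\theta)\cap\{\theta\in\mathcal B\}$, the normal law $N(\theta+H_t^{-1}Z_t,H_t^{-1})$ also has all but $o(1)$ of its mass within $O(\sqrt{\ell/n})$ of $\theta$. On such a ball the two densities are proportional up to a factor $1+o(1)$, by \eqref{eq:lan} and continuity of $\pi$. So with high probability their total variation distance is $o(1)$, uniformly in $t$.

Suppose $j=j_i\in\Kn$. By \eqref{eq:slopes} and the property of labels noted above, there is $\delta>0$ such that
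\[
\Delta(x_i,\theta')\ge\min\big\{\delta,\ (1-\eta)\psi_j(x_i-\tau'_{k(j)})\big\}
\]
for all $\theta'$ near $\theta$. Since both slopes are positive, $\inf_zE\min\{A,\psi_j(Z+z)\}\to\rho_j$ as $A\to\infty$, uniformly in $\theta$. Truncate $\psi_j$ at $A\hat s_{k(j),i-1}$ for a large fixed $A$ and use the normal approximation. With high probability, for all such $i$,
\[
\int\Delta(x_i,\theta')\,\Pi_{i-1}(d\theta')\ge(1-\eta)^2\rho_j\,\hat s_{k(j),i-1}\ge(1-\eta)^2\rho_j\,\hat s_{k(j),t(i)} .
\]
The left side is non-negative for every $i$, and its expectation is $\EE\Delta(x_i,\theta)$. Summing and using \eqref{eq:realized},
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\frac1{r_n}\EE\sum_i\Delta(x_i,\theta)\ge(1-\eta)^2\int_{\Theta_0}\{\kappa(\theta)-C_0\sqrt\eta\}\,\pi(\theta)\,d\theta .
\end{equation}

\subsubsection*{The case $m=1$}

Fix a grid point $t$. Let $\mathcal A$ be the event that for some $k$, at least $n/\ell^3$ indices $i\le t$ satisfy $|x_i-\tau_k|\le(1-\eta)\sqrt\ell\,\hat s_{k,t}$. We show that with high probability $\mathcal A$ does not occur. It suffices to bound the probability of
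\[
\mathcal A'=\mathcal A\cap\mathcal E_n(\theta)\cap\{\theta\in\Theta_0\cap\mathcal B\}\cap\{|Z_t|\le\ell^{1/4}\sqrt n\}.
\]

On $\mathcal A'$, let $\lambda\le(1-\eta)\sqrt\ell$ be the smallest number for which some interval $[\tau_k-\lambda\hat s_{k,t},\tau_k+\lambda\hat s_{k,t}]$ contains at least $n/\ell^3$ of the first $t$ trials. This interval has length $O(\ell^{3/2}\delta_n)$. So for large $n$ it contains a point $u$ such that at least $n/\ell^5$ of these trials lie within $\delta_n/2$ of $u$. Put
\[
h=(u-\tau_k)\,H_t^{-1}e_k/\hat s_{k,t}^2 .
\]
Then $\tau_k+h_k=u$ and $h^\T H_th\le\lambda^2$. By the Cauchy--Schwarz inequality, $|h_{k'}|\le\lambda\hat s_{k',t}$ for every $k'$. The minimality of $\lambda$ now shows that Lemma~\ref{lem:lik}(b) applies to $h$.

Let $P(\theta')$ denote the likelihood of $\zeta$ and the first $t$ responses. By \eqref{eq:lan} and Lemma~\ref{lem:lik}(c), every $\theta'$ within $\delta_n/4$ of $\theta+h$ satisfies
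\[
P(\theta')\ge P(\theta)\exp\{-\lambda^2/2-O(\ell^{3/4})\}\ge P(\theta)\,n^{-(1-\eta)^2/2-o(1)} .
\]
Let $\mathcal C$ be the set of $\theta'\in\Theta_1$ having a knot at distance less than $\delta_n$ from at least $n/\ell^5$ of the first $t$ trials. This set depends only on the data, and it contains the ball of radius $\delta_n/4$ just considered. Therefore, on $\mathcal A'$,
\[
P(\theta)\le C\delta_n^{-p}\,n^{(1-\eta)^2/2+o(1)}\int_{\mathcal C}P(\theta')\,\pi(\theta')\,d\theta' .
\]
For fixed data and $\zeta$, the values of $\theta$ for which $\mathcal A'$ occurs lie in $\mathcal B$, whose volume is $\tO(\delta_n^p)$. Integrate over these $\theta$ against $\pi$, and then over the data and $\zeta$. By Lemma~\ref{lem:reduce}(c), applied to $\Theta_1$,
\[
\PP(\mathcal A')\le n^{(1-\eta)^2/2+o(1)}\,\PP\{\theta\in\Theta_1,\ \nu(\theta,\delta_n)\ge n/\ell^5\}\le n^{(1-\eta)^2/2-1/2+o(1)}\to0 .
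\]

The number of grid points is bounded. So with high probability, all but $O(n/\ell^3)$ of the trials with $j_i\in\Kn$ are farther than $(1-\eta)\sqrt\ell\,\hat s_{k(j_i),t(i)}$ from their knot. By \eqref{eq:slopes} and the property of labels, each of these has
\[
\Delta(x_i,\theta)\ge(1-\eta)^2\rho_{j_i}\sqrt\ell\,\hat s_{k(j_i),t(i)} .
\]
The exceptional trials contribute $o(\sqrt n)$ to the left side of \eqref{eq:realized}. Hence \eqref{eq:goal} holds for $m=1$ as well.

In both cases, combine \eqref{eq:goal} with Lemma~\ref{lem:reduce}(a), let $\eta\to0$, and let $\Theta_0$ increase to $\{\pi>0\}$. This proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

All estimates below are uniform for $\theta$ in a compact subset of the interior of $\Theta$. Both $\eff_n$ and the estimation error are bounded, so events of probability $O(n^{-10})$ can be ignored. By \eqref{eq:pilot} and Lemma~\ref{lem:lik}(a), we may assume $|\theta^{(0)}-\theta|\le C\sqrt\ell\,n^{-1/6}$.

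Condition on Stage 1. All later labels and offsets are then non-random, and the later errors are independent standard normal variables. Let $\bar\epsilon\in\mathbb R^p$ be the current vector of average errors by label. We may assume that at all times $|\bar\epsilon_j|\le C\sqrt{\ell/N_j}$, where $N_j$ is the current count of label $j$. For a trial with label $j_i$, put $u_i=x_i-x_{j_i}(\theta)$. Call the trial \emph{well placed} if $\mu(x_i,\theta)=\mu_{j_i}(x_i,\theta)$. This can fail only if $m=1$ and the trial is on the wrong side of its knot.

\subsubsection*{The estimates and the design points}

Suppose that all labelled trials so far are well placed and have $u_i=o(1)$. Let $\bar u$ be the largest average of $|u_i|$ within a label. The gradient of $\mu_j$ is Lipschitz near $(x_j(\theta),\theta)$. Hence
\[
\bar r(\theta+h)=\bar\epsilon-Fh-\chi(h),
\]
where $\chi(0)=0$ and $\chi$ has Lipschitz constant $O(\bar u+\delta)$ on $|h|\le\delta$, for small $\delta$. By the contraction principle, $\bar r$ has exactly one zero $\theta+h$ near $\theta$, and
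\begin{equation}\label{eq:match}
|h|\le C|\bar\epsilon|,\qquad h=F^{-1}\bar\epsilon+O\big(|\bar\epsilon|(\bar u+|\bar\epsilon|)\big).
\end{equation}
This zero is the matching estimate whenever it lies in the search ball.

By induction, the estimate used in round $b$ of Stage 2 has error $O(\sqrt{\ell/b})$, which is smaller than the offset $\ell/\sqrt b$. So all trials of Stage 2 are well placed. From now on $b$ has its final value, which is of order $n/\ell^3$. Then
\begin{equation}\label{eq:warm}
\sum_{\text{Stage 2}}|u_i|=O(\ell\sqrt b)=o(\sqrt n),\qquad \sum_{\text{Stage 2}}u_i^2=\tO(1),\qquad|\theta^{(1)}-\theta|=O(\ell^2/\sqrt n).
\end{equation}

In Stage 3 the search ball guarantees that $\hat\theta-\theta$ and $u_i$ are $\tO(n^{-1/2})$. As long as the earlier trials are well placed, the ball contains the zero \eqref{eq:match}. Then $u_i=u_i^\circ+\tO(1/n)$, where
\[
u_i^\circ=\begin{cases}\nabla x_j(\theta)^\T F^{-1}\bar\epsilon^{(i)},&j=j_i\notin\Kn,\\ c_{k(j)}\,\bar\epsilon^{(i)}+\text{the offset of the batch},&j=j_i\in\Kn,\end{cases}
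\]
and $\bar\epsilon^{(i)}$ is the value of $\bar\epsilon$ before the batch. For $j_i\in\Kn$, the variable $c_{k(j_i)}\bar\epsilon^{(i)}$ is centered normal. Its standard deviation $s^{(i)}$ is $s_{k(j_i)}$ at the counts before the batch. These counts lie between $b$ and $n$, so evaluating $s^{(i)}$ at $\theta^{(0)}$ instead of $\theta$ changes it by a factor $1+\tO(n^{-1/6})$.

If $m=1$, induction over the batches shows that all trials are well placed unless $|c_{k(j_i)}\bar\epsilon^{(i)}|>(\sqrt\ell+\frac12)s^{(i)}$ in some batch. There are $O(\ell^3)$ batches, so this event has probability $\tO(n^{-1/2}e^{-\sqrt\ell/2})$. On it, the quantities whose expectations form the two deficiencies are $\tO(n)$. It therefore contributes $o(\sqrt n)$, and the same holds for the normal approximations used below. We omit it from the notation.

Define
\[
\Gamma=\sum_{i\text{ in Stage 3},\ j_i\in\Kn}E\,\psi_{j_i}(u_i^\circ).
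\]
By \eqref{eq:rho}, each term is $(1+o(1))\rho_{j_i}s^{(i)}r_n/\sqrt n$. Before a batch started at schedule time $t$, the counts are at least $(1-o(1))nN(t)$ in every coordinate, because they began at $b$. A batch with label $j$ can be charged to the preceding increase of $n'N_j$ by $b$, during which $s_k(N(\cdot))$ was at least $s_k(N(t))$. By continuity of $\kappa$,
\begin{equation}\label{eq:Gamma}
\Gamma\le(1+o(1))\,r_nJ(N;\theta^{(0)})\le\{\kappa(\theta)+o(1)\}\,r_n .
\end{equation}

\subsubsection*{The design deficiency}

The quotas are $Q_j=n/p+O(n^{1/3})$ and $\bar u=\tO(n^{-1/2})$, so $n\|G-I\|^2=\tO(1)$. By \eqref{eq:warm}, Stages 1 and 2 contribute $o(\sqrt n)$ to $\sum_i\Delta(x_i,\theta)$. For $j\notin\Kn$, the function $\theta'\mapsto\Delta(x_j(\theta'),\theta)$ is twice continuously differentiable near $\theta$ and has its minimum $0$ there. So these labels contribute $\tO(1)$ in Stage 3. By \eqref{eq:slopes} and \eqref{eq:det}, $\Ddes\le\Gamma+o(\sqrt n)$, conditionally on Stage 1.

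\subsubsection*{The estimation deficiency}

Now let $\bar\epsilon$ and $h=\hat\theta-\theta$ denote the final values. We must evaluate $(n/p)^2E|Fh|^2-n$. For a trial with label $j$, Taylor's formula gives
\[
\mu_j(x_i,\theta+h)-\mu_j(x_i,\theta)=(Fh)_j+\Psi_j(u_i,h)+O\big(|h|(|u_i|+|h|)^2\big),
\]
where, with $k=k(j)$,
\[
\Psi_j(u,h)=u\,(Fh)^\T\dot q+\tfrac12h^\T(\nabla_\theta^2\mu_j)h+1_{\{m=2,\,j\in\Kn\}}\,g_k(\tau_k,\theta)\{(u-h_k)_+^2-u_+^2\}.
\]
Here $\dot q=\partial q/\partial x$ and the Hessian are evaluated at $x_j(\theta)$. At a knot they are taken from the left if $m=2$, and from the side $\varsigma_j$ if $m=1$. The equation $\bar r_j(\hat\theta)=0$ becomes
\[
(Fh)_j=\bar\epsilon_j-\frac1{Q_j}\sum_{i:\,j_i=j}\Psi_j(u_i,h)+\tO(n^{-3/2}),
\]
and the middle term is $\tO(1/n)$. Since $E\bar\epsilon_j^2=1/Q_j$,
\begin{equation}\label{eq:risk}
\Big(\frac np\Big)^2E|Fh|^2-n=-2\sum_j\frac{(n/p)^2}{Q_j}\sum_{i:\,j_i=j}E\{\bar\epsilon_j\Psi_j(u_i,h)\}+o(\sqrt n).
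\end{equation}
We have $|\bar\epsilon_j\Psi_j(u_i,h)|\le C|\bar\epsilon|^2(|u_i|+|\bar\epsilon|)$. By \eqref{eq:warm}, Stage 2 therefore contributes $o(\sqrt n)$ to \eqref{eq:risk}. In Stage 3, replacing $(u_i,h)$ by $(u_i^\circ,h^\circ)$ with $h^\circ=F^{-1}\bar\epsilon$ changes \eqref{eq:risk} by $\tO(1)$.

The variables $u_i^\circ$ and $\bar\epsilon$ are jointly normal, so their centered third moments vanish. The first two terms of $\Psi_j$ thus contribute $\dot q_jEu_i^\circ/Q_j$ to $E\{\bar\epsilon_j\Psi_j\}$. This is zero if $j\notin\Kn$.

Let $m=2$ and $j\in\Kn$. Both $u_i^\circ$ and $h_k^\circ$ have covariance $c_{kj}/Q_j$ with $\bar\epsilon_j$. Hence $u_i^\circ-h_k^\circ$ is independent of $\bar\epsilon_j$, and Gaussian integration by parts gives
\[
E\big[\bar\epsilon_j\{(u_i^\circ-h_k^\circ)_+^2-(u_i^\circ)_+^2\}\big]=-\frac{2c_{kj}}{Q_j}E(u_i^\circ)_+ .
\]
Now $-2g_k(\tau_k,\theta)c_{kj}$ is the jump of $\partial q_j/\partial x$ at $\tau_k$. Also $\Delta=-2(q_j-1)+O(u^2)$ at distance $u$ from the $j$th support point. So for $j\in\Kn$ and both values of $m$,
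\[
E\{\bar\epsilon_j\Psi_j(u_i^\circ,h^\circ)\}=-\frac{E\psi_j(u_i^\circ)}{2Q_j}.
\]
Thus \eqref{eq:risk} equals $(1+o(1))\Gamma+o(\sqrt n)$.

Using \eqref{eq:Gamma} and averaging over Stage 1 proves the bound for both deficiencies. It gives one inequality in \eqref{eq:minimax}. The other follows from Theorem~\ref{thm:lower}, with priors supported in $U$ near a maximizer of $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:pics}}\label{sec:proofpics}

\subsubsection*{Proof of part (a)}

By Hoeffding's inequality, with probability $1-O(n^{-10})$ each index has been drawn $t/p+O(\sqrt{t\ell}+n_1)$ times after $t$ trials, for all $t\le n$. We work on the intersection of this event with $\mathcal E_n(\theta)$.

Lemma~\ref{lem:lik}(a) and \eqref{eq:pilot} give $|\hat\theta_t-\theta|^2\le C\ell/n_1=o(1)$ for all $t\ge n_1$. So every trial after the static stage is within $o(1)$ of its support point. For $t\ge Cn_1$, each index has been drawn at least $t/(2p)$ times, and the sum of squares in Lemma~\ref{lem:lik}(a) is at least $ct|\hat\theta_t-\theta|^2$. Hence $|\hat\theta_t-\theta|\le C\sqrt{\ell/t}$ for these $t$.

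It follows that the first $n/\ell^2$ trials contribute $o(\sqrt n)$ to $\sum_i\Delta(x_i,\theta)$, that $\|M_t-tM^*\|\le C\sqrt{n\ell}$, and that $n\|G-I\|^2\le C\ell$. For $t\ge n/\ell^2$, compare the likelihood at $\hat\theta_t$ and at $\theta+M_t^{-1}S_t$ using Lemma~\ref{lem:lik}(b). This gives, uniformly in such $t$,
\[
\hat\theta_t-\theta=(tM^*)^{-1}S_t+o(t^{-1/2}).
\]
Let $j_i$ be the index drawn at trial $i$. Then $S_t$ differs by $O(\sqrt{n_1}+\ell)$ in $L^2$ from $\sum_{n_1<i\le t}f(x_{j_i}(\theta),\theta)\epsilon_i$. The terms of this sum are independent and identically distributed with covariance $M^*$. So $\sqrt t(\hat\tau_{k,t}-\tau_k)$ tends in law to $N(0,p|c_k|^2)$, uniformly in this range of $t$, and is uniformly integrable. By \eqref{eq:slopes},
\[
E_\theta\Delta(x_{t+1},\theta)=\frac{1+o(1)}{\sqrt{pt}}\,\varphi(0)\sum_{j\in\Kn}(a_j^++a_j^-)\,|c_{k(j)}| .
\]
Summing over $t$ and using \eqref{eq:det} gives the constant \eqref{eq:kappapics}.

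\subsubsection*{Proof of part (b)}

Fix $j\in\Kn$. By Markov's inequality, for large $A$ each of the trials in question falls within $A/\sqrt n$ of $\tau_{k(j)}$ with $\PP$-probability at least $1/(2p)$. So $\liminf\EE\,\nu(\theta,A/\sqrt n)/n\ge1/(4p)$. Since $\nu/n\le1$, it does not tend to zero in probability along any subsequence. By Lemma~\ref{lem:reduce}(b), no subsequence has $B_n=o(n)$. By Lemma~\ref{lem:reduce}(a), $B_n\ge-C$. Therefore $\liminf B_n/n>0$. \qed

\end{document}
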